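# Outer bounds for the multiple access channel with states defined by a random Latin square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple access channel $Y=g(X_1\oplus S_1,X_2\oplus S_2)$, where $g$ is a Latin square of order $q$ and the states are independent and uniform modulo $q$. Encoder $j$ knows $S_j$ non-causally and has an input alphabet of size $q2^{-D_j}$. Unstructured codes achieve the sum rate $\log q-D_1-D_2$. When $g$ is addition in a field, the coset codes of Padakandla and Pradhan gain a further $\min\{D_1,D_2\}$ bits. We prove three converses that apply to all codes and hold for almost every $g$ as $q\to\infty$. If $D_1+D_2\le\frac1{50}\log q$, unstructured codes achieve the capacity region to within a gap exponentially small in $\min\{D_1,D_2\}$. If both input alphabets have size $\lfloor q^\theta\rfloor$ with $0<\theta<1$ fixed, a constant fraction of the sum capacity of the field case is lost. If the input alphabets have bounded size, the sum capacity tends to zero.

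## I. Introduction

The standard way to communicate over a channel whose state is known to the encoder is random binning [2]. On a multiple access channel with states distributed at the transmitters (MAC-DSTx), each encoder can bin an independent random codebook [3]. The decoder recovers both codewords, and both binning rates are subtracted from the sum rate.

Körner and Marton [4] found that a shared linear code can outperform independent codebooks in source coding. Philosof and Zamir [5] showed the same for the binary doubly dirty MAC. If the bins of the two users are cosets of one linear code, their sum is again a coset, and only one binning rate is paid. Padakandla and Pradhan [1] extended this idea to an arbitrary MAC-DSTx, using codes over fields and Abelian groups. They trace the gain to a compressive function of the two codewords and to codes whose algebraic structure matches that function. They suggest that the method should extend to other bivariate functions, and that a general rate region should range over all algebraic structures.

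How much could such an extension gain? A natural test is to replace the addition in the doubly dirty MAC by a Latin square $g$ of order $q$. On independent uniform arguments, $g$ is exactly as compressive as addition. With binning rates $D_1$ and $D_2$, the known bounds on the sum capacity are
$$\log q-D_1-D_2\le C_\Sigma\le\log q-\max\{D_1,D_2\}.$$
Neither bound depends on $g$, and coset codes attain the upper one when $g$ is addition in a field. Does some other family of codes attain it for a general $g$?

In this article we show that, for almost every $g$, none does in three regimes of alphabet sizes. We treat them in three stages.

The first stage, in Section IV, contains the main result. When $D_1+D_2\le\frac1{50}\log q$, the *lower* bound is the sum capacity, up to an error exponentially small in $\min\{D_1,D_2\}$. The difficulty is that $g$ stays fixed while the block length grows, so we cannot take a union bound over codes. Nor can we argue that $g$ has no closed codes, since repetition codes are closed under every $g$. We show instead that a code which beats random binning forces a short word in the column or row permutations of $g$ to have many fixed points. A random Latin square has no such word.

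The second stage, in Section V, covers equal input alphabets of any size. For size $\lfloor q^\theta\rfloor$, it shows that a constant fraction of the upper bound is unattainable. The third stage, in Section VI, shows that the sum capacity tends to zero for input alphabets of bounded size.

Most related work concerns achievability. Examples are lattice strategies [6], coset codes for non-additive channels [7] and quasi-group codes [8]. For a MAC with feedback, Heidari, Shirani and Pradhan [9] show that near-optimal codes must be nearly closed under addition. The closest work in aim is that of Zamir [10]. He examines a dirty MAC whose states enter through a product and argues, by way of a single-user bound, that structured codes fail when the channel function does not decompose suitably. For our channels the single-user bound is the upper bound displayed above, and we know of no better earlier converse.

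Several tools come from other fields. Conditionally independent copies are used in entropic additive combinatorics [13] and in work on Sidorenko's conjecture [14]. Bounding a trace by counting fixed points of words is the method of Broder and Shamir [15]. Property (1) below is the blockwise density of Göös et al. [16], and our third stage resembles their extractor lemma. Gowers and Long [17] relate short identities in a Latin square to group structure. Two results on random Latin squares, due to Allsop and Morris [11] and to Eberhard, Manners and Mrazović [12], are used without proof.

In summary, for almost every Latin square and in the range of the first stage, no coding technique improves on [1] by more than the stated error. The constants are not optimized, and the results are informative only for large $q$. Between the first and third regimes we give bounds but do not determine the capacity.

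## II. Preliminaries: Notation and Latin squares

### A. Notation

- Logarithms have base 2, $L:=\log q$, and $\oplus$ is addition in $\mathbb Z_q$.
- For $a\in\mathbb Z_q^n$ and $T\subseteq[n]:=\{1,\dots,n\}$, $a_T$ is the restriction of $a$ to $T$, and $T^c:=[n]\setminus T$.
- A *Latin square* of order $q$ is a map $g:\mathbb Z_q^2\to\mathbb Z_q$ that is a bijection in each argument when the other is fixed. We call $a$, $c$ and $g(a,c)$ the row, column and symbol. We apply $g$ to vectors coordinatewise.
- A property holds for *almost every* Latin square if the fraction of squares of order $q$ that have it tends to 1 as $q\to\infty$.

### B. Two parameters of a Latin square

Form the complete bipartite graph between rows and symbols, and label the edge between $a$ and $g(a,c)$ by $c$. Every vertex meets exactly one edge of each label. A *word* $c_1\cdots c_r$ over $\mathbb Z_q$ therefore traces a unique walk from each vertex, and the map from start to end is a bijection. A word of even length permutes the rows. For example, $cc'$ sends $a$ to the row $a'$ with $g(a,c)=g(a',c')$.

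A word is *reduced* if consecutive letters differ. Repeatedly deleting pairs of equal adjacent letters preserves the permutation and leads to a unique reduced word, the *reduction*. The reduced words are the vertices of a $q$-regular tree $\mathbb T$, rooted at the empty word. Its edge labelled $c$ joins $w$ to the reduction of $wc$. Every word traces a walk in $\mathbb T$ from the root to its reduction.

**Definition 1.** Let $\mu_g(\ell)$ be the least $\mu\ge1$ such that, both in $g$ and in its transpose, every nonempty reduced word of even length at most $\ell$ fixes at most $\mu$ rows.

If $g$ is a group operation, then $\mu_g(4)=q$, because a word with $c_1c_2^{-1}c_3c_4^{-1}=1$ fixes every row.

**Definition 2** ([12, Section 7]). For $f:\mathbb Z_q^2\to\mathbb R$, let
$$(\mathcal Af)(a,b):=\frac1q\sum_{(a',b'):\ g(a,b')=g(a',b)}f(a',b').$$
The operator $\mathcal A$ is self-adjoint and fixes constants. Let $\lambda_g$ be its operator norm on the functions of mean zero.

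### C. Random Latin squares

A *partial Latin square* is a set of (row, column, symbol) triples, no two of which agree in two places.

**Lemma 1** ([11, Theorem 1.1]). There is $\gamma>0$ such that, for all large $q$, a uniformly random Latin square of order $q$ contains any given partial Latin square with $t\le\gamma q$ triples with probability at most $(24/q)^t$.

**Lemma 2** ([12, Sections 2.4 and 8]). There is a sequence $\varepsilon_q\to0$ such that almost every Latin square satisfies $\lambda_g\le\varepsilon_q$.

The Appendix deduces the following from Lemma 1.

**Lemma 3.** Almost every Latin square satisfies $\mu_g(\ell)\le24^\ell L^6$ for all $0\le\ell\le L/600$.

## III. LDD-MAC: Definitions, known bounds and main result

### A. Definitions

Fix a Latin square $g$ and nonempty input alphabets $\mathcal X_1,\mathcal X_2\subseteq\mathbb Z_q$. The *Latin doubly dirty MAC* (LDD-MAC) is the memoryless MAC-DSTx
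$$Y=g(X_1\oplus S_1,\,X_2\oplus S_2),\qquad X_j\in\mathcal X_j,$$
with $S_1,S_2$ independent and uniform on $\mathbb Z_q$. There is no further cost constraint. Put
$$D_j:=\log\frac q{|\mathcal X_j|},\qquad D:=D_1+D_2,\qquad D_*:=\min\{D_1,D_2\}.$$

A code of length $n$ has independent uniform messages $M=(M_1,M_2)$. Encoder $j$ maps $(M_j,S_j^n)$ to $X_j^n\in\mathcal X_j^n$, and the decoder sees only the output. The capacity region $\mathbb C$ is the closure of the set of rate pairs achievable with vanishing average error probability. The largest value of $R_1+R_2$ in $\mathbb C$ is $C_\Sigma$.

Given a code, we write
$$A:=X_1^n\oplus S_1^n,\qquad B:=X_2^n\oplus S_2^n,\qquad Y:=g(A,B).$$
By Fano's inequality, $C_\Sigma$ is at most the supremum of $I(M;Y)/n$ over all codes. The pairs $(M_1,A)$ and $(M_2,B)$ are independent. Moreover, $A_i=v_i$ is possible for only $|\mathcal X_1|$ values of $S_{1,i}$, and likewise for $B$. Hence, for all $T$, $v$, $m_1$ and $m_2$,
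$$\Pr(A_T=v\mid M_1=m_1)\le2^{-D_1|T|},\qquad\Pr(B_T=v\mid M_2=m_2)\le2^{-D_2|T|}.\tag{1}$$

### B. Rates achievable using unstructured and coset codes

The following collects what is known from [1], [3] and [5].

**Proposition 1.** For every $g$, unstructured codes achieve all nonnegative rate pairs with $R_1+R_2\le L-D$, and
$$C_\Sigma\le L-D+D_*=\min_j\log|\mathcal X_j|.\tag{2}$$
Equality holds in (2) when $g$ is the addition table of a field.

*Proof.* Let $X_j$ be uniform on $\mathcal X_j$ and independent of $S_j$, and let $V_j=X_j\oplus S_j$. Then $I(V_j;S_j)=D_j$ and
$$I(V_1V_2;Y)=I(V_1;YV_2)=I(V_2;YV_1)=L.$$
So [1, Theorem 3] gives the first claim. For a field, [1, Theorem 4] achieves the sum rate $\min_jH(V_j|S_j)=\min_j\log|\mathcal X_j|$.

For any code, (1) gives $H(Y|M)\ge H(Y|M,B)=H(A|M_1)\ge nD_1$. Likewise $H(Y|M)\ge nD_2$, which proves (2). ∎

### C. Main result

**Theorem 1.** For almost every Latin square $g$, the following hold simultaneously for all input alphabets.

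(i) If $D\le L/50$, then
$$L-D\le C_\Sigma\le L-D+6D_*2^{-D_*/100}.$$

(ii) If $|\mathcal X_1|=|\mathcal X_2|<q$ and $k=\lceil L/D_1\rceil$, then
$$C_\Sigma\le\frac{2k}{2k+1}\log|\mathcal X_1|+5\log L.$$

(iii) With $\varepsilon_q\to0$ as in Lemma 2,
$$C_\Sigma\le\log\big(1+\varepsilon_q|\mathcal X_1||\mathcal X_2|\big).$$

Unstructured codes achieve the whole triangle $R_1+R_2\le L-D$, so part (i) determines the entire capacity region to within the stated gap. The three parts are proved at the ends of Sections IV, V and VI.

**Example 1.** Let $q\to\infty$ through prime powers. Proposition 1 and Theorem 1 give the following sum capacities.

| Size of each input alphabet | Field addition | Almost every Latin square |
|---|---|---|
| $\lceil q^{0.99}\rceil$ | $0.99L+o(1)$ | $0.98L+o(1)$ |
| $\lfloor q^{1/2}\rfloor$ | $0.5L+o(1)$ | at most $0.4L+5\log L$ |
| $2$ | $1$ | $o(1)$ |

## IV. Stage I: Unstructured codes approach capacity for large input alphabets

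### A. Statement and outline

**Theorem 2.** Let $g$ be any Latin square. Suppose that $D_*>0$, $D\le L/50$ and $\mu_g(18D/D_*)\le q^{1/100}$. Then
$$C_\Sigma\le L-D+6D_*2^{-D_*/100}.$$

We first describe the idea. A code can beat $L-D$ only if different codeword pairs $(A,B)$ and $(A',B')$, carrying the same messages, often produce the same output. In such a *collision*, the words $B_iB'_i$ move $A$ to another codeword $A'$ in its bin.

Now chain several collisions. The bin is small, so two different chains from $A$ often end at the same codeword. Together they give words that fix the coordinates of $A$. These words are made from codewords of user 2 and carry little information about $A$. Yet they confine most of the moving coordinates of $A$ to short lists. So $A$ has little entropy on these coordinates, and the same holds for $B$ and hence for $Y$. At a high rate, this is possible only if very few coordinates move.

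We need two consequences of (1). They also hold with the users exchanged.

**Lemma 4.**

(a) For any random set $E\subseteq[n]$ jointly distributed with $(M_2,B)$,
$$H(B_{E^c}|M_2,E)\ge D_2(n-\mathbb E|E|)-H(E).$$

(b) Let $\Psi$ be jointly distributed with $B$. Suppose $\Psi$ determines a set $E\subseteq[n]$ and guesses $\hat B_i$ for $i\in E$. Then $J:=\{i\in E:B_i=\hat B_i\}$ satisfies
$$D_2\,\mathbb E|J|\le I(B;\Psi)+\mathbb E|E|.$$

*Proof.* By (1), $\Pr(E=T,B_{T^c}=v\mid M_2)\le2^{-D_2|T^c|}$. Thus $H(E,B_{E^c}|M_2)\ge D_2\mathbb E|E^c|$, which gives (a).

For (b), let $f(B,\Psi):=D_2|J|-|E|$. Fix a value $\psi$ and sum over the possible values $J_0$ of $J$. By (1),
$$\sum_bp(b)2^{f(b,\psi)}\le2^{-|E|}\sum_{J_0\subseteq E}2^{D_2|J_0|}2^{-D_2|J_0|}=1.$$
Jensen's inequality then gives
$$\mathbb Ef-I(B;\Psi)\le\log\sum_{b,\psi}p(b)p(\psi)2^{f(b,\psi)}\le0.\qquad∎$$

### B. Collisions

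Fix a code, and let
$$G:=I(M;Y)-n(L-D)$$
be its gain over random binning. Let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $(M,Y)$. The joint law is unchanged when $(A,B)$ and $(A',B')$ are swapped. Since $g(A,B)=g(A',B')$ and $g$ is Latin,
$$E:=\{i:A_i\ne A'_i\}=\{i:B_i\ne B'_i\}.$$
Define
$$\nu:=\mathbb E|E|,\qquad\eta:=H(E),\qquad\delta:=nL-H(Y),$$
$$\xi_1:=H(A|M_1)-nD_1,\qquad h_1:=H(A|M_1,E,A_{E^c}),\qquad u_1:=I(M_1,A;B,B'|E).$$
Define $\xi_2,h_2,u_2$ by exchanging the users. These nine quantities are nonnegative.

**Lemma 5.** The following hold, as do their versions with the users exchanged:
$$h_1\le D_1\nu+\xi_1+\eta,\tag{3}$$
$$G+\delta+\xi_1+u_1\le D_2\nu+2\eta.\tag{4}$$

*Proof.* We have $h_1\le H(A|M_1)-H(A_{E^c}|M_1,E)$, so Lemma 4(a) gives (3).

Let $d:=H(A,B|M,Y)=H(B|M,Y)$. Then $H(Y|M)=H(A|M_1)+H(B|M_2)-d$, and so
$$G=d-\xi_1-\xi_2-\delta.\tag{5}$$
Adjoining $M_2$ to $(B,B')$ and using the chain rule gives
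$$u_1\le I(M_1,A;M_2,B|E)+H(B'|M_2,B,E)-H(B'|M,A,B,E).$$
We consider the three terms in turn.

- Since $(M_1,A)$ and $(M_2,B)$ are independent, the first is at most $I(M_1,A;E|M_2,B)\le\eta-H(E|M,A,B)$.
- Since $B'_{E^c}=B_{E^c}$, the second is at most $H(B'|M_2,E,B'_{E^c})=h_2$.
- Since $E$ is a function of $(B,B')$ and $H(B'|M,A,B)=d$, the subtracted term equals $d-H(E|M,A,B)$.

Therefore $u_1\le\eta+h_2-d\le D_2\nu+\xi_2+2\eta-d$. Substituting for $d$ from (5) gives (4). ∎

### C. Walks inside a bin

**Lemma 6.** For every integer $k\ge1$ there is a random set $T\subseteq E$, jointly distributed with $(E,A)$, such that
$$H(A_{E\setminus T}|E,T)\le h_1+2ku_1+\nu\log\mu_g(4k),\tag{6}$$
$$kD_2\,\mathbb E|T|\le h_1+2k(\nu+\eta).\tag{7}$$
The same holds with the users exchanged.

*Proof.* We construct two walks with common endpoints, and then prove (6) and (7).

*The walks.* Let $Z=(M_1,A)$, $Z'=(M_1,A')$ and $\beta=(B,B')$. Then $Z'$ is obtained from $Z$ by applying the word $B_iB'_i$ to $A_i$ in each coordinate.

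Start from $Z_0=Z$, and write $\Psi_t:=(E,Z_0,\beta_1,\dots,\beta_{t-1})$. For $t=1,\dots,k$, given $\Psi_t$, draw $\beta_t=(B^{(t)},B'^{(t)})$ from the conditional law $p_{\beta|E,Z}(\cdot\,|E,Z_{t-1})$. Obtain $Z_t$ from $Z_{t-1}$ by applying the word $B_i^{(t)}B_i'^{(t)}$ in each coordinate.

The pairs $(E,Z)$ and $(E,Z')$ have the same law. By induction, every step is well defined and $(E,Z_{t-1},\beta_t)$ has the law of $(E,Z,\beta)$. In particular, $B_i^{(t)}\ne B_i'^{(t)}$ exactly when $i\in E$.

Let $\Pi:=(\beta_1,\dots,\beta_k)$. We have $H(\Pi|E)\le kH(\beta|E)$ and $H(\Pi|E,Z_0)=kH(\beta|E,Z)$. Hence
$$I(Z_0;\Pi|E)\le ku_1.\tag{8}$$

Let $\tilde\Pi$ be a conditionally independent copy of $\Pi$ given $(E,Z_0,Z_k)$. It also carries $Z_0$ to $Z_k$. These endpoints have the same message and agree outside $E$, and $(E,Z_k)$ has the law of $(E,Z)$. Therefore
$$I(\Pi;\tilde\Pi|E,Z_0)\le H(Z_k|E,Z_0)\le h_1.\tag{9}$$
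Using $H(\Pi,\tilde\Pi|E)\le2H(\Pi|E)$ with (8) and (9), we obtain
$$I(Z_0;\Pi,\tilde\Pi|E)\le2I(Z_0;\Pi|E)+I(\Pi;\tilde\Pi|E,Z_0)\le2ku_1+h_1.\tag{10}$$

Let $w_i$ and $\tilde w_i$ be the words of length $2k$ that $\Pi$ and $\tilde\Pi$ spell in coordinate $i$. Define
$$T:=\{i\in E:\ w_i\text{ and }\tilde w_i\text{ have the same reduction}\}.$$

*Proof of (6).* For $i\in E\setminus T$, the word $w_i$ followed by the reversal of $\tilde w_i$ fixes $A_i$. Its reduction is nonempty and has even length at most $4k$. Hence
$$H(A_{E\setminus T}|E,\Pi,\tilde\Pi)\le\nu\log\mu_g(4k).$$
Since $T$ is a function of $(E,\Pi,\tilde\Pi)$,
$$I(A_{E\setminus T};\Pi,\tilde\Pi|E,T)\le I(Z_0;\Pi,\tilde\Pi|E,T)\le I(Z_0;\Pi,\tilde\Pi|E).$$
Adding these two bounds and using (10) gives (6).

*Proof of (7).* Fix $i\in E$. The word $w_i$ traces a walk in $\mathbb T$ made of $k$ double steps, each of which uses two different edges. Let $v_t$ be the position after $t$ double steps, so that $v_0$ is the root.

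For a vertex $z$ of $\mathbb T$, call double step $t$ a *hit for $z$* if $v_{t-1}\ne z$ and $B_i^{(t)}$ labels the first edge of the path from $v_{t-1}$ to $z$. A double step that is not a hit increases the distance to $z$ by 2. A hit decreases it by at most 2. So the number $N(z)$ of hits satisfies
$$\operatorname{dist}(v_k,z)-\operatorname{dist}(v_0,z)\ge2k-4N(z).$$
Adding the cases $z=v_0$ and $z=v_k$ gives $N(v_0)+N(v_k)\ge k$.

Let $J_t$ be the set of $i\in E$ in which double step $t$ is a hit for the root. Let $\tilde J_t$ be the set in which it is a hit for the reduction of $\tilde w_i$. For $i\in T$, that reduction is $v_k$. Therefore
$$k|T|\le\sum_{t=1}^k\big(|J_t|+|\tilde J_t|\big).\tag{11}$$

On $J_t$, the vector $B^{(t)}$ agrees with a guess determined by $\Psi_t$. On $\tilde J_t$, it agrees with a guess determined by $(\Psi_t,\tilde\Pi)$. Where the walk is already at its target, we guess arbitrarily. The vector $B^{(t)}$ has the law of $B$, and $B$ is independent of $Z$. Hence
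$$I(B^{(t)};\Psi_t)=I(B;E,Z)\le\eta,\qquad I(B^{(t)};\Psi_t,\tilde\Pi)\le\eta+I(\beta_t;\tilde\Pi|\Psi_t).$$
Two applications of Lemma 4(b) give
$$D_2\,\mathbb E\big(|J_t|+|\tilde J_t|\big)\le2(\nu+\eta)+I(\beta_t;\tilde\Pi|\Psi_t).$$
By the chain rule, the last term sums over $t$ to $I(\Pi;\tilde\Pi|E,Z_0)$. So (9) and (11) give (7).

The statement for user 2 follows by transposing $g$. ∎

### D. Proof of Theorem 2

If $D_*<250$, then $6\cdot2^{-D_*/100}>1$ and the claim follows from (2). So let $D_*\ge250$, and fix a code with $G>0$. By Lemma 5,
$$G\le D_*\nu+2\eta.\tag{12}$$
If $\nu=0$ then $\eta=0$, which contradicts (12). Thus $\nu>0$. We claim that
$$\nu+\eta>D_*\nu/100.\tag{13}$$

Suppose not. Since $G>0$ and $D_*\le D/2$, Lemma 5 gives
$$u_1\le1.02D_2\nu,\qquad u_2\le1.02D_1\nu,\qquad\delta\le0.51D\nu,\qquad h_j\le D\nu+3\eta\le1.02D\nu.$$
Let $k_1=\lceil4D/D_2\rceil$ and $k_2=\lceil4D/D_1\rceil$. Then $4k_j\le18D/D_*$ and $k_1D_2+k_2D_1\le9D$.

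Apply Lemma 6 to user $j$ with $k=k_j$. Generate the resulting sets $T_1$ and $T_2$ from their conditional laws given $(E,A)$ and $(E,B)$, respectively. By (7),
$$\mathbb E|T_j|\le\frac{1.02}4\nu+0.02\nu=0.275\nu.$$

The output $Y$ is determined by the sets $E,T_1,T_2$, its own restriction to $E^c\cup T_1\cup T_2$, and the vectors $A_{E\setminus T_1}$ and $B_{E\setminus T_2}$. Also $H(E,T_1,T_2)\le\eta+2\nu\le0.01D\nu$. Using (6) and the hypothesis on $\mu_g$, we obtain
$$nL-\delta\le0.01D\nu+L(n-\nu+0.55\nu)+h_1+h_2+2k_1u_1+2k_2u_2+0.02L\nu.$$
Substitute the bounds above and divide by $\nu$. This gives
$$0.43L\le(0.51+0.01+2.04+18.36)D<21D\le0.42L,$$
a contradiction. So (13) holds.

Let $p:=\nu/n$. Subadditivity of entropy and concavity of the binary entropy function $h_b$ give $\eta\le nh_b(p)\le\nu\log(e/p)$. Hence (13) implies
$$p<p_0:=2e\,2^{-D_*/100}<1.$$
The function $p\log(e/p)$ increases on $(0,1]$. So (12) yields
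$$\frac Gn\le D_*p_0+2p_0\log\frac e{p_0}\le1.02D_*p_0\le6D_*2^{-D_*/100}.\qquad∎$$

*Proof of Theorem 1(i).* Proposition 1 gives the lower bound, and also the upper bound when $D_*<250$. Otherwise $18D/D_*\le L/600$. For large $q$, Lemma 3 then gives $\mu_g(18D/D_*)\le q^{0.008}L^6\le q^{1/100}$, so Theorem 2 applies. ∎

**Remark 1.** The proof of Theorem 2 uses the states only through (1) and the independence of the users. It therefore applies to any memoryless channel $Y=g(\phi_1(X_1,S_1),\phi_2(X_2,S_2))$ with independent states, provided that each value of $\phi_j$ is available to encoder $j$ with probability at most $2^{-D_j}$.

**Remark 2.** Theorem 2 can also be read as a statement about every Latin square. When $D\le L/50$, a gain larger than $6D_*2^{-D_*/100}$, by any code, forces a nontrivial identity of length at most $18D/D_*$ to hold on more than $q^{1/100}$ rows or columns.

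## V. Stage II: An outer bound for input alphabets of equal size

When the bins are large, the walks of Section IV reveal too much about their starting point. We can still obtain a bound from singular values. Each bin that expands little under the channel contributes a large singular value to the channel matrix, and the fixed points of words limit how many such values there can be.

**Theorem 3.** Let $g$ be any Latin square, let $D_1=D_2>0$, and let $k\ge L/D_1$ be an integer. Then
$$C_\Sigma\le\frac{2k}{2k+1}\log|\mathcal X_1|+\frac2{2k+1}\log\big(\mu_g(2k)+4^k\big).$$

*Proof.* Write $\mu=\mu_g(2k)$. Fix a code, and condition on $M_2=m_2$ until further notice. Define the $q^n\times q^n$ matrix $K(a,y):=\Pr(g(a,B)=y)$. It is an average of permutation matrices. With independent copies $B^{(1)},\dots,B^{(2k)}$ of $B$, we therefore have
$$\operatorname{tr}(KK^{\mathsf T})^k=\mathbb E\prod_{i=1}^n\#\{\text{rows fixed by }B_i^{(1)}\cdots B_i^{(2k)}\}.$$
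A factor equals $q$ if its word has empty reduction, and is at most $\mu$ otherwise.

If a word has empty reduction, exactly $k$ of its $2k$ steps in $\mathbb T$ move toward the root. There are at most $4^k$ choices of these steps, and at each of them the letter is determined by the earlier letters. Expose $B^{(1)},B^{(2)},\dots$ in order and use (1). The probability that all words indexed by a fixed set $T$ have empty reduction is then at most $(4^k2^{-kD_2})^{|T|}\le(4^k/q)^{|T|}$. Summing over $T$ gives
$$\operatorname{tr}(KK^{\mathsf T})^k\le(\mu+4^k)^n.\tag{14}$$

Let user 1 have $N$ messages, and let $p$ denote the law of $(M_1,A,Y)$. Define
$$U(m,a):=\frac{p(m,a)}{\sqrt{p(m)p(a)}},\qquad W(y,m):=\frac{p(m,y)}{\sqrt{p(m)p(y)}},$$
with $0/0=0$. Both matrices have operator norm at most 1, by the Cauchy–Schwarz inequality. So the singular values of the $N\times N$ matrix $UKW$ are dominated by those of $K$. Hölder's inequality and (14) give
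$$N\,\mathbb E\frac{p(M_1,Y)}{\sqrt{p(A)p(Y)}}=\operatorname{tr}(UKW)\le N^{1-\frac1{2k}}(\mu+4^k)^{\frac n{2k}}.$$
Take logarithms, apply Jensen's inequality, and average over $m_2$. With the conditioning now shown explicitly,
$$H(M_1)\le k\big[H(Y|M_2)-H(A)+2H(M_1|Y,M_2)\big]+n\log(\mu+4^k).\tag{15}$$

Consider codes with vanishing error probability and rates $R_j=H(M_j)/n$. Fano's inequality gives $H(M|Y)=o(n)$. Hence $H(Y|M_2)\le n(L-R_2)+o(n)$ and
$$H(A)=H(A|M_1)+I(M_1;A)\ge n(D_1+R_1)-o(n).$$
So (15) becomes
$$R_1\le k(L-D_1-R_1-R_2)+\log(\mu+4^k)+o(1).$$
The same bound holds for $R_2$. Adding the two and solving for $R_1+R_2$ proves the theorem. ∎

*Proof of Theorem 1(ii).* Let $q$ be large. If $D_1\ge2400$, then $2k\le4L/D_1\le L/600$. By Lemma 3, the last term in Theorem 3 is at most $2\log24+4\log L\le5\log L$. If $D_1<2400$, then $\frac1{2k+1}\log|\mathcal X_1|\le D_1/2\le5\log L$, and (2) suffices. ∎

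## VI. Stage III: An outer bound for small input alphabets

For small input alphabets, (1) says that $A$ and $B$ are widely spread on every set of coordinates. If $\lambda_g$ is small, this leaves the encoders almost no control over the output.

**Theorem 4.** For every Latin square $g$, $C_\Sigma\le\log(1+\lambda_g|\mathcal X_1||\mathcal X_2|)$.

*Proof.* Condition on $M=m$. Let $f(a,b):=q^{2n}\Pr(A=a)\Pr(B=b)$, and take inner products with respect to the uniform measure on $(\mathbb Z_q^2)^n$. By Definition 2,
$$\langle f,\mathcal A^{\otimes n}f\rangle=q^n\sum_y\Pr(Y=y)^2.$$
Write $f=\sum_{T\subseteq[n]}f_T$, where $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them. These components lie in orthogonal subspaces. The operator $\mathcal A^{\otimes n}$ preserves the subspace indexed by $T$ and has norm at most $\lambda_g^{|T|}$ on it.

The function $f_T$ is an orthogonal projection of the density of $(A_T,B_T)$. That density has mean 1, and by (1) it is at most $(|\mathcal X_1||\mathcal X_2|)^{|T|}$. Hence $\|f_T\|^2\le(|\mathcal X_1||\mathcal X_2|)^{|T|}$, and
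$$q^n\sum_y\Pr(Y=y)^2\le\big(1+\lambda_g|\mathcal X_1||\mathcal X_2|\big)^n.$$
Shannon entropy is at least collision entropy, so $H(Y|M=m)\ge nL-n\log(1+\lambda_g|\mathcal X_1||\mathcal X_2|)$. Averaging over $m$ and using $H(Y)\le nL$ proves the theorem. ∎

Theorem 1(iii) follows from Theorem 4 and Lemma 2.

## VII. Concluding remarks

The gain obtained in [1] depends on identities satisfied by the channel operation, and a compressive function alone does not provide it. For almost every Latin square and $D\le L/50$, the unstructured region in [1] is already within $6D_*2^{-D_*/100}$ bits of capacity. This bounds the benefit of every possible algebraic structure on these channels.

We have not determined the capacity between the regimes of Sections IV and VI. A natural question is whether $C_\Sigma=\max\{L-D,0\}+o(L)$ for almost every Latin square and all input alphabets. The case $|\mathcal X_1|=|\mathcal X_2|=\lfloor\sqrt q\rfloor$, where our upper bound is $(0.4+o(1))L$, is a concrete instance. We also do not give an explicit family of squares that satisfies the hypothesis of Theorem 2.

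## Appendix: An upper bound on $\mu_g(\ell)$

We prove Lemma 3. Let $g$ be uniformly random and let $q$ be large. For even $r$ with $4\le r\le L/600$, put $N_r:=\lceil24^rL^2\rceil$. Call $g$ *bad* if, for some such $r$, a single word of length $r$ traces $N_r$ vertex-disjoint simple cycles in the graph of rows and symbols.

We first bound the probability that $g$ is bad. Fix $r$ and write $N=N_r$. There are $q^r$ words, and at most $(2q^r)^N/N!$ choices of $N$ disjoint cycles with starting vertices and directions. Each choice prescribes $rN=o(q)$ distinct triples. If they do not form a partial Latin square, they cannot all occur. Otherwise Lemma 1 applies. The probability for this $r$ is therefore at most
$$q^r\frac{(2q^r)^N}{N!}\Big(\frac{24}q\Big)^{rN}\le q^r\Big(\frac{2e\,24^r}N\Big)^N\le2^{L^2/600-L^2}.$$
Summing over $r$ shows that $g$ is bad with probability $o(1)$. The same holds for its transpose, which is also uniformly random.

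Now suppose $g$ is not bad, and let $w$ be a nonempty reduced word of even length at most $\ell\le L/600$. Each fixed row of $w$ gives a closed walk that never immediately retraces an edge. The first repeated vertex of this walk closes a simple cycle. This cycle is traced by the letters in positions $s+1,\dots,t$ of $w$, where $r=t-s\ge4$ is even.

There are at most $\ell^2$ pairs $(s,t)$. Fix one, and consider the fixed rows that give this pair. Since words act bijectively, a given vertex lies on the cycles of at most $r$ of these rows, one for each position. A maximal vertex-disjoint family of the cycles has at most $N_r-1$ members, and every one of the cycles meets it. Hence at most $r^2(N_r-1)$ fixed rows give the pair $(s,t)$.

In total, $w$ fixes at most $\ell^4\,24^\ell L^2\le24^\ell L^6$ rows. The same argument applies to the transpose. ∎
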